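\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Minimax-Optimal Algorithm for Constrained MDPs\\ Driven by Shared Unknown Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many constrained Markov decision processes (CMDPs), the equations of motion are known and only the laws of a few disturbances are not. We consider episodic CMDPs with $X$ state-action pairs driven by $M$ unknown distributions, each of which may be used at many states and many times in an episode. We propose a polynomial-time algorithm that averages the solutions of linear programs built from random halves of its data, and exchanges old samples for new ones as it acts. For episode costs in $[0,1]$, its regret and cumulative constraint violation over $K$ episodes are $\tO(\sqrt{MK\log X})$. This is the rate of an $M$-armed bandit, up to a factor $\sqrt{\log X}$. The bound holds for every $K$, does not depend on the supports of the disturbances, and is logarithmic in the horizon and in the number of constraints. It remains valid when a different CMDP is posed in each episode. Together with a matching lower bound, it determines the PAC complexity of this model, and of factored CMDPs, up to logarithmic factors. We also show that planning in the empirical model cannot attain this rate.
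\end{abstract}

\section{Introduction}

Constrained Markov decision processes (CMDPs)~\cite{altman} describe an agent that minimizes one expected cost while keeping others within given budgets. Kalagarla, Jain and Nuzzo~\cite{kjn} showed that an unknown episodic CMDP can be learned by repeatedly solving an optimistic linear program (LP). Their algorithm plays $\tO(SAC^2H^2/\epsilon^2)$ episodes that are not $\epsilon$-optimal, where $S$ and $A$ count states and actions, $H$ is the horizon, and $C$ bounds the number of successors of a state-action pair.

The factor $SA$ is unavoidable if every pair has its own unknown transition law, but many constrained systems are not like this. A warehouse has an enormous number of states and one unknown demand distribution. A vehicle obeys known equations and is pushed by an unknown wind. One would like the cost of learning to depend on the number $M$ of unknown distributions, and as little as possible on the size of the system, the length of an episode, or the number of values that a disturbance can take.

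The difficulty is that the same samples are used at every stage of planning, so the plan overfits them. Estimating each distribution in full avoids this, at a price proportional to the size of its support. Giving each stage its own samples costs a factor polynomial in $H$. The overfitting is real: for $M=1$ we give an example in which the optimal policy of the empirical model is poor with order $H^2$ samples, although $\tO(H)$ samples suffice.

We show that neither price has to be paid. Our algorithm solves an optimistic LP on random halves of the data and follows the average of the resulting occupancy measures. After each step it writes the new observation into the data and computes the average again. Read backwards in time, its true trajectory then looks like a trajectory simulated from the data. This lets us transfer the predictions of the planner to the real system, however much the planner overfits.

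\textbf{Contribution.} We prove that regret and cumulative constraint violation $\tO(\sqrt{MK\log X})$ are attainable in polynomial time, where $X$ counts state-action pairs and episode costs lie in $[0,1]$ (Theorem~\ref{thm:main}). There is no additive term polynomial in the horizon or the support size, and no strict feasibility assumption. The bound improves for small thresholds, as in chance constraints. The dynamics, costs and constraints may change in every episode, provided that the sequence is fixed in advance. We deduce the minimax probably approximately correct (PAC) complexity (Theorem~\ref{thm:pac}), and bounds for exogenous, continuous-state and factored systems (Corollary~\ref{cor:models}).

\textbf{Related Work.} The analysis in~\cite{kjn} builds on~\cite{dann}. Regret bounds for tabular CMDPs appear in~\cite{efroni}, and near-optimal sample complexity is known with a simulator~\cite{vaswani} and online~\cite{liu}. Without constraints, regret $\tO(\sqrt{SAK}+S^2A)$ is known for stationary transitions and returns in $[0,1]$~\cite{mvp}, and the logarithms of $H$ can be removed at the price of a larger additive term~\cite{zhou}. The additive term was eliminated for time-dependent transitions in~\cite{settling}. That proof uses the independence of the samples at different stages, which fails when distributions are shared.

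For MDPs driven by one observed i.i.d.\ input, Wan et al.~\cite{wan} prove that the minimax regret is $\tilde\Theta(H\sqrt{rK})$ in terms of an effective dimension $r$, which can be as large as the support of the input. We replace $r$ by $\log(SA)$, so their lower bound requires exponentially many states or actions. Markovian inputs are studied in~\cite{maran}, with regret polynomial in the number of input values. Bounds for factored MDPs~\cite{osband,tian,chen} and for reward machines~\cite{lin} depend polynomially on support sizes, in the leading term or in an additive term. The sharpest of them have leading terms of the same type as ours, so our gain is largest when the supports are large compared with the data. Strict feasibility in factored CMDPs is treated in~\cite{factoredcmdp}.

A related line of work learns stochastic optimization problems from semi-bandit feedback~\cite{agarwal}. It obtains support-free rates under strong monotonicity~\cite{zhuo,hu}, and~\cite{harada} goes beyond monotonicity using other structure. We assume no such structure, but pay a factor $\log X$.

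Our proof combines several known ideas. Averaging over subsamples is bagging~\cite{breiman}, which stabilizes arbitrary algorithms~\cite{soloff}. The arrangement of samples in pairs comes from~\cite{steinke}. Lemma~\ref{lem:stable}(i) is the level-one inequality of Boolean analysis; see~\cite{imr}. That a process with few states cannot know much about its random source is the principle behind~\cite{nz}. Paying for adaptive sampling by counting visitation profiles is in the spirit of~\cite{settling}, optimism through a fictitious cost-free state goes back to~\cite{rmax}, and our acceptance step resembles the Metropolis rule. To our knowledge, the exchange rule and its analysis in Lemmas~\ref{lem:transfer} and~\ref{lem:weights} are new.

\section{Preliminaries}

This section defines the model and explains how the usual cost criteria fit into it.

\subsection{Notation}
We write $[a:b]$ for the integers from $a$ to $b$, and $x_+=\max\{x,0\}$. The notation $\tO$ hides polylogarithmic factors in $K$, $H$, $M$, $I$, $C$, $1/\epsilon$, $1/\delta$ and $\log X$. It never hides $\log X$ itself.

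\subsection{Finite-Horizon MDPs with Shared Sources}
A \emph{source} is a probability distribution on a finite set $\mathcal Y$ of outcomes. There are $M$ sources $p_1,\dots,p_M$. An MDP over these sources has disjoint finite state sets $\St_1,\dots,\St_{H+1}$, an initial distribution $\nu$ on $\St_1$, and a finite nonempty action set at each nonterminal state. Let $\Z$ be the set of all state-action pairs $z=(s,a)$.

Each pair is assigned a source $m(z)\in[1:M]$. When $z$ is played at step $h$, the agent observes a fresh outcome $y\sim p_{m(z)}$ and moves to a state $s'\in\St_{h+1}$ drawn from a kernel $f(\cdot|z,y)$. The map $m$ and the kernel $f$ are arbitrary. A policy may be randomized and may depend on the history of the episode.

\subsection{Finite-Horizon Constrained MDPs}
A CMDP $\M$ also has terminal costs $d_0,\dots,d_I:\St_{H+1}\to[0,1]$ and thresholds $l_1,\dots,l_I\in[0,1]$. With $V_i^\pi=\E^\pi d_i(s_{H+1})$, the problem is
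\begin{equation}\label{eq:cmdp}
l_0:=\min_\pi\ V_0^\pi\quad\text{s.t.}\quad V_i^\pi\le l_i,\quad i\in[1:I].
\end{equation}
Writing $l_0$ for the optimal value lets us treat the objective and the constraints together. If \eqref{eq:cmdp} is feasible, it has an optimal randomized Markov policy~\cite{altman}.

\paragraph*{Additive Costs and Chance Constraints.}
Suppose that costs $d_{i,h}(s,a)\in[0,1]$ are paid at every step. Add to the state a \emph{record}, which at step $h$ is overwritten by $(h,s_h,a_h)$ with probability $1/h$. The final record comes from step $h$ with probability $1/H$, independently of $(s_h,a_h)$. Under every policy, the expected $i$th cost of the recorded triple is therefore $\frac1H\E\sum_h d_{i,h}(s_h,a_h)$. One record serves all constraints, and it increases $\log|\Z|$ by at most a constant factor. If the costs also depend on the outcome, the record can store $I+1$ random bits with these costs as means. A chance constraint on ever entering an unsafe set needs one more bit of state.

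\section{The Learning Problem}

The sources are unknown. The agent faces CMDPs $\M_1,\dots,\M_K$ over these sources, each with horizon $H$, with $I$ constraints, and with $|\Z|\le X$. Before episode $k$ it is told everything about $\M_k$ except the sources and the optimal value. It chooses a policy $\pi_k$ and runs it once. We write $V_{k,i}$ for $V_i^{\pi_k}$ in $\M_k$, and $l_{k,i}$ for the value $l_i$ of $\M_k$.

The sum $\sum_k(V_{k,i}-l_{k,i})$ is the \emph{regret} when $i=0$, and the \emph{cumulative violation} of constraint $i$ when $i\ge1$. Episode $k$ is \emph{$\epsilon$-suboptimal} if $V_{k,i}>l_{k,i}+\epsilon$ for some $i\in[0:I]$. When a single CMDP is repeated indefinitely, the PAC criterion of~\cite{kjn} asks for a bound, valid with probability at least $1-\delta$, on the number of such episodes.

\begin{assumption}\label{asm}
Each $\M_k$ is feasible, and the sequence $\M_1,\dots,\M_K$ is fixed before the interaction begins.
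\end{assumption}

\section{The {\tt Bag-LP} Algorithm}

\paragraph*{Algorithm Description.}
Given $\delta\in(0,1)$, set
\[
T=KH,\quad \ell=\lceil\log_2(T+1)\rceil,\quad \tau=\frac{\delta}{8XM(I+1)T^3},\quad L=\lceil\ln(1/\tau)\rceil,\quad \Gamma=120L\ell .
\]
Let $\Theta=\{2^{-j}:0\le j<\ell\}$, and let $N_0$ be the least power of two that is at least $2\Gamma$.

The data $D$ consist of one ordered list of outcomes for each source. If list $m$ has at least $N_0$ entries, let $N_m$ be the largest power of two not exceeding its length. Its first $N_m$ positions are called \emph{slots} and form the \emph{table} of source $m$. A shorter list has no table. Only the tables are used for planning.

The slots of each table are grouped into pairs $\{1,2\},\{3,4\},\dots$. A \emph{selection} $\sigma$ picks one slot from every pair of every table. Let $\hat p_m^\sigma$ be the empirical distribution of the $N_m/2$ selected entries of table $m$.

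\paragraph*{Optimistic Planning.}
In the model associated with $\sigma$, playing $z$ ends the episode at no cost with probability $\gamma_z$. We set $\gamma_z=\Gamma/N_{m(z)}\le1/2$ if $m(z)$ has a table, and $\gamma_z=1$ if it does not. If this \emph{exit} does not occur, the outcome is drawn from $\hat p^\sigma_{m(z)}$. The occupancy measures of this model are the nonnegative functions $q$ with $q=\nu$ on $\St_1$ and
\begin{equation}\label{eq:flow}
\sum_a q(s,a)=q(s)\quad(s\notin\St_{H+1}),\qquad
q(s')=\sum_z q(z)(1-\gamma_z)\sum_y\hat p^\sigma_{m(z)}(y)f(s'|z,y)\quad(s'\notin\St_1).
\end{equation}
Put $\ip{q}{d}=\sum_{s\in\St_{H+1}}q(s)d(s)$. The total exit probability is $\beta(q)=\sum_zq(z)\gamma_z=1-\ip{q}{1}$. We solve the LP
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{q,\;v\ge0}\ v\quad\text{s.t.}\quad&q\text{ is an occupancy measure as in \eqref{eq:flow}},\\
&\theta\ip{q}{d_0}-\tfrac12\beta(q)\le\theta(1+\theta)v&&\forall\theta\in\Theta,\\
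&\theta\ip{q}{d_i}-\tfrac12\beta(q)\le\theta(1+\theta)l_i&&\forall\theta\in\Theta,\ i\in[1:I].
\end{aligned}
\end{equation}
Let $q_\sigma$ be the solution returned by a fixed deterministic solver. If the LP is infeasible, let $q_\sigma$ be the occupancy measure of the uniform policy. Thus $q_\sigma$ depends on the data only through the table sizes and the selected entries.

\paragraph*{Averaging and Exchange.}
For a uniformly random selection and a slot $j$ of table $m(z)$, define
\[
\rho=\E_\sigma q_\sigma,\qquad \rho^+(z,j)=\E_\sigma[q_\sigma(z)\mid j\in\sigma],\qquad \rho^-(z,j)=\E_\sigma[q_\sigma(z)\mid j\notin\sigma].
\]
These quantities refer to the current CMDP and the current data. We add a subscript $D$ when needed. Note that \emph{$\rho^-(z,j)$ does not depend on the entry in slot $j$}.

In Algorithm~\ref{alg}, to \emph{stop} means to finish the episode with an arbitrary fixed policy and leave the data unchanged until the next episode. An execution of lines~\ref{ln:slot}--\ref{ln:coin} is called an \emph{exchange}. Given the data at the start of episode $k$, the inner loop is a randomized history-dependent policy, and this is $\pi_k$.

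\begin{algorithm}[ht]
\caption{{\tt Bag-LP}: bagged linear programming with sample exchange}\label{alg}
\begin{algorithmic}[1]
\State Start with empty lists.
\For{$k=1,\dots,K$}
\State Receive $\M_k$.
\For{$h=1,\dots,H$, until stopped}
\State At state $s$, draw action $a$ with probability $\dfrac{(\rho(s,a)-\tau)_+}{\max\{\rho(s),\tau\}}$. If none is drawn, \textbf{stop}.\label{ln:act}
\State Put $z=(s,a)$ and $m=m(z)$.
\State If $m$ has no table, play $a$, append the outcome to list $m$, and \textbf{stop}.\label{ln:new}
\State Draw slot $j\in[1:N_m]$ with probability $\rho^-(z,j)/(N_m\rho(z))$. Let $y^-$ be its entry.\label{ln:slot}
\State Play $a$, observe the outcome $y$, and write $y$ in slot $j$.
\State Toss a fair coin. On heads, append $y^-$ to list $m$. On tails, discard $y^-$.\label{ln:coin}
\State If $N_m$ has changed, \textbf{stop}.
\State Using the new data, continue with probability $\dfrac{\rho^+(z,j)}{\max\{\rho^+(z,j),\frac45\rho^-(z,j)\}}$. Otherwise \textbf{stop}.\label{ln:acc}
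\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $B=20M\Gamma\ell=\mathcal O\big(M\log\frac{8XM(I+1)T}{\delta}\log^2(T+1)\big)$. Under Assumption~\ref{asm}, {\tt Bag-LP} has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, for every $i\in[0:I]$,
\[
\sum_{k=1}^K(V_{k,i}-l_{k,i})\le7\Big(B\sum_{k=1}^Kl_{k,i}\Big)^{1/2}+5B .
\]
\item[(b)] Suppose that $\delta\le1/K$ and that $l_{k,i}\le\alpha\le1$ for all $k,i$. For every $\epsilon\in(0,\alpha]$, at most $48\alpha(B+1)/\epsilon^2$ episodes have $\E V_{k,i}>l_{k,i}+\epsilon$ for some $i$.
\item[(c)] Its run can be simulated to within total variation distance $\delta$ in time polynomial in $K$, $M$, $X$, $1/\delta$ and the description lengths of the CMDPs.
\end{enumerate}
\end{theorem}

The sum in (a) is also at most $K$, and $\min\{K,5B\}\le\sqrt{5KB}$. It is therefore $\tO(\sqrt{MK\log X})$ for every $K$. Part (a) lets errors in different episodes cancel. Part (b) does not, but it averages each episode over the earlier history. For a single CMDP we obtain the PAC guarantee itself, and it is tight.

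\begin{theorem}\label{thm:pac}
Let one feasible CMDP be repeated indefinitely. Suppose it is known that $l_0,\dots,l_I\le\alpha\le1$ and that every source has at most $C$ possible outcomes. Let $0<\epsilon\le\alpha$.
\begin{enumerate}
\item[(a)] There is an algorithm for which, with probability at least $1-\delta$, the number of $\epsilon$-suboptimal episodes is
\[
\tO\Big(\frac{M\alpha}{\epsilon^2}\min\{\log X,\,C\}\Big).
\]
\item[(b)] Let $\alpha\le1/10$ and $\delta\le1/16$. For all $M,b\ge1$ there is a family of such CMDPs, with $H=I=1$, $X=M2^b$ and $C=2b+1$, on which no algorithm can guarantee fewer than $Mb\alpha/(3072\epsilon^2)$ such episodes with probability $1-\delta$.
\end{enumerate}
\end{theorem}

Up to logarithms, the hardest instances thus have a single step. The setting of~\cite{kjn} is the case $M=SA$, where (a) gives $\tO(SAH^2/\epsilon^2)$ in their normalization. Our main interest is in models with far fewer sources than states.

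\begin{corollary}\label{cor:models}
Consider a feasible CMDP with $A$ actions and known costs $d_{i,h}(s,a)\in[0,1]$ summed over $H$ steps. The following bounds on regret and cumulative violation are attainable with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \emph{Exogenous inputs.} Let $s_{h+1}=F_h(s_h,a_h,y_h)$, where $F_h$ is known and the $y_h$ are observed and i.i.d.\ with an arbitrary unknown law. With $S$ states, the bound is $\tO(H\sqrt{K\log(SA)})$.
\item[(ii)] \emph{Continuous states.} In (i), let the states instead form the unit ball of a norm on $\mathbb R^n$, let $s_1$ be fixed, and let $F_h$ and the costs be $1$-Lipschitz in the state. The bound is $\tO(H\sqrt{K(n+\log A)})$.
\item[(iii)] \emph{Factored CMDPs.} Let each of the $S$ states consist of $n$ variables, whose next values are independent given $(s,a)$. Let the unknown stationary law of variable $j$ depend only on a known scope of $(s,a)$ that takes $W_j$ values. The bound is $\tO\big(H\sqrt{K\log(SA)\sum_jW_j}\big)$.
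\end{enumerate}
Moreover, consider factored CMDPs with $n$ variables of $C\ge3$ values each, actions in $\{\pm1\}^n$, and scopes of at most $\kappa$ variables or action bits, where $1\le\kappa\le n/4$. Let the task be to keep the probability of entering a known unsafe set at most $\alpha$. For $\epsilon\le\alpha\le1/10$ and $\delta\le1/16$, the minimax PAC complexity is $\tilde\Theta(nC^\kappa\min\{n,C\}\alpha/\epsilon^2)$ at every horizon.
\end{corollary}

When $M=1$, Theorem~\ref{thm:pac} reaches constant accuracy from $\tO(H\log X)$ outcomes. The usual plug-in method does not.

\begin{proposition}\label{prop:plugin}
Let $H$ be even and $H\le n\le H^2/16$. There is an unconstrained problem with $M=1$, two actions and $X=\mathcal O(nH^2)$ with the following property. For every sample of $n$ outcomes that are not all equal, every policy obtained by backward induction in the empirical model has cost greater than $l_0+1/4$.
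\end{proposition}

\section{PAC Analysis}

The analysis attaches a weight $\psi_t>0$ to each of the $T$ steps. With these weights, the true process is dominated by the flow $\rho$. We then show that the product of the weights is not too small.

Consider an exchange at pair $z$ and slot $j$, and let $m=m(z)$. For an outcome $x$, let $\rho^+_x$ be the value that $\rho^+(z,j)$ would take if $x$ were written in slot $j$ and nothing else were changed. Define
\[
r(x)=\frac{\rho^-(z,j)}{\max\{\rho^+_x,\frac45\rho^-(z,j)\}}\in(0,\tfrac54],\qquad \bar r=\sum_xp_m(x)r(x).
\]
Neither the function $r$ nor $\bar r$ depends on the entry in slot $j$. Put
\begin{equation}\label{eq:weight}
\psi'_t=(1-\gamma_z)\,\frac{\bar r}{r(y)}\times\begin{cases}1&\text{on heads},\\ 3-2r(y^-)&\text{on tails}.\end{cases}
\end{equation}
At steps without an exchange, put $\psi'_t=1$. Let $\psi''_t=\tau$ if step $t$ creates or enlarges a table, $\psi''_t=1/4$ if line~\ref{ln:new} appends an outcome without creating a table, and $\psi''_t=1$ otherwise. Finally, $\psi_t=\psi'_t\psi''_t$.

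\subsection{Proof of Theorem~\ref{thm:main}}

The lemmas used here are proved in the next subsection. Fix deterministic sequences $\theta_k\in\Theta\cup\{0\}$ and $i_k\in[0:I]$. Let $G_k$ be the realized terminal cost with index $i_k$ in episode $k$, and let $D_k$ be the data at the end of that episode. Define, for the CMDP $\M_k$,
\[
Z_k(D)=1+\theta_k\ip{\rho_D}{d_{i_k}}-\tfrac12\beta(\rho_D)+6X\tau\ \ge\ \tfrac12 .
\]
We combine four estimates. By Lemmas~\ref{lem:growth}, \ref{lem:opt} and~\ref{lem:weights}, outside an event of probability $(M\ell+2M+1)\tau$ that does not depend on the two sequences,
\begin{equation}\label{eq:two}
\ln Z_k(D_k)\le\theta_k(1+\theta_k)l_{k,i_k}+\frac1K\quad\text{for all }k,\qquad\quad\prod_t\psi_t\ge e^{-18M\Gamma\ell}.
\end{equation}
Here we used $(M+6X)\tau\le1/K$. By Lemma~\ref{lem:transfer} and Markov's inequality, with probability at least $1-\tau$,
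\begin{equation}\label{eq:three}
\prod_t\psi_t\prod_k\frac{1+\theta_kG_k}{Z_k(D_k)}\le\frac{(T+1)^M}{\tau}.
\end{equation}
Convexity gives $\frac1{1+\theta G}\le1-\frac{\theta}{1+\theta}G$ for $G\in[0,1]$, and the conditional mean of $G_k$ given the earlier episodes is $V_{k,i_k}$. Hence $\prod_k\exp(\frac{\theta_k}{1+\theta_k}V_{k,i_k})/(1+\theta_kG_k)$ has expectation at most one. With probability at least $1-\tau$, therefore,
\begin{equation}\label{eq:four}
\sum_k\frac{\theta_k}{1+\theta_k}V_{k,i_k}\le\sum_k\ln(1+\theta_kG_k)+L .
\end{equation}
Since $18M\Gamma\ell+M\ln(T+1)+2L+1\le B$, inequalities \eqref{eq:two}--\eqref{eq:four} give
\begin{equation}\label{eq:master}
\sum_k\frac{\theta_k}{1+\theta_k}\Big(V_{k,i_k}-(1+\theta_k)^2l_{k,i_k}\Big)\le B .
\end{equation}

\emph{Part (a).} Apply \eqref{eq:master} to the $(I+1)\ell$ constant sequences with $\theta\in\Theta$. The total failure probability is at most $(M\ell+2M+1+2(I+1)\ell)\tau\le\delta$. With $\Sigma=\sum_kl_{k,i}$ we get
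\[
\sum_kV_{k,i}-\Sigma\le3\theta\Sigma+2B/\theta\qquad\text{for all }\theta\in\Theta .
\]
If $\Sigma\le B$, take $\theta=1$. Otherwise $\theta^*=\sqrt{B/\Sigma}$ lies in $[K^{-1/2},1)$. The least element of $\Theta$ is at most $2/(T+1)\le K^{-1/2}$, so some $\theta\in\Theta$ lies in $(\theta^*/2,\theta^*]$. This choice gives $7\sqrt{B\Sigma}$.

\emph{Part (b).} If $\epsilon/(6\alpha)<K^{-1/2}$, the claimed bound exceeds $K$. Otherwise choose $\theta\in\Theta$ in $(\frac{\epsilon}{12\alpha},\frac{\epsilon}{6\alpha}]$. The episodes to be counted form a deterministic set. On this set let $\theta_k=\theta$ and let $i_k$ be an offending index. Elsewhere let $\theta_k=0$. The left side of \eqref{eq:master} never exceeds $K$, so its expectation is at most $B+\delta K\le B+1$. Each counted episode contributes at least $\frac\theta2(\epsilon-3\theta\alpha)\ge\epsilon^2/(48\alpha)$ to this expectation.

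\emph{Part (c).} The numbers $\rho(s)$, $\rho(z)$ and $\rho^\pm(z,j)$ are means of $[0,1]$-valued variables, each of which can be sampled by solving one LP. By Hoeffding's inequality, polynomially many random selections estimate all the numbers needed at one step to within $\tau^5$, with probability at least $1-\tau$.

We couple the exact and the simulated run. The denominators $\max\{\rho(s),\tau\}$ and $\rho(z)$ in lines~\ref{ln:act} and~\ref{ln:slot} are at least $\tau$, and $X\le1/\tau$. The laws of the action and of the slot thus change by at most $10\tau^3$ in total. The exact run draws a slot with $\rho^-(z,j)<\tau^2$ with probability at most $\tau$. For any other slot, the probability in line~\ref{ln:acc} changes by at most $5\tau^3$. As $\tau\le1/8$, the runs separate with probability at most $3\tau$ per step, and $3T\tau\le\delta$. \qed

\subsection{Technical Lemmas}

\subsubsection{Stability of the averaged plan}

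The first lemma says that few slots can have much influence on any one pair $z$.

\begin{lemma}\label{lem:stable}
Let $m(z)$ have a table of size $N$, and let $\rho(z)>0$. Define $e_j\in[-1,1]$ by $\rho^\pm(z,j)=\rho(z)(1\pm e_j)$. Then
\begin{enumerate}
\item[(i)] $\sum_je_j=0$ and $\sum_je_j^2\le4\ln(1/\rho(z))$;
\item[(ii)] $\frac1N\sum_j\big(\frac45\rho^-(z,j)-\rho^+(z,j)\big)_+\le\frac14\gamma_z\rho(z)+\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho=\rho(z)$. The $e_j$ exist because $\rho^++\rho^-=2\rho$. Exactly one slot of each pair is selected, so $e_{2u-1}=-e_{2u}$. Let $\xi_u=1$ if slot $2u$ is selected and $\xi_u=-1$ otherwise. Let $\tilde\E$ denote expectation under the law with density $q_\sigma(z)/\rho\le1/\rho$. Then $\tilde\E\xi_u=e_{2u}$. With $R=\sum_ue_{2u}^2$, Jensen's inequality gives
\[
\exp(R)\le\tilde\E\exp\Big(\sum_ue_{2u}\xi_u\Big)\le\frac1\rho\prod_u\cosh e_{2u}\le\frac{\exp(R/2)}{\rho}.
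\]
Thus $R\le2\ln(1/\rho)$, which proves (i).

For (ii), the inequality $x-1\le x^2/4$ gives $\frac45(1-e_j)-(1+e_j)=\frac15(-9e_j-1)\le\frac{81}{20}e_j^2$. By (i), the left side of (ii) is at most $17\rho\ln(1/\rho)/N$. Now use $\rho\ln(1/\rho)\le\rho L+\tau$, $\Gamma\ge68L$ and $N\ge17$.
\end{proof}

\subsubsection{Optimism with high probability}

\begin{lemma}\label{lem:growth}
Let $\mathcal E$ be the event that, for every source $m$, the sum of $1/N_m$ over all exchanges at $m$ is at most $4\ell$. Here $N_m$ is the size before the exchange. Then $\Pr(\mathcal E)\ge1-M\ell\tau$.
\end{lemma}
\begin{proof}
A table of size $N$ is enlarged after $N$ heads. The probability that $4N$ tosses give fewer than $N$ heads is at most $e^{-N/2}\le\tau$. Each source has at most $\ell$ table sizes.
\end{proof}

The slots that are overwritten depend on the data, so the tables are not i.i.d. The next proof shows that they are close enough to i.i.d.\ for optimism.

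\begin{lemma}\label{lem:opt}
On $\mathcal E$, outside an event of probability $2M\tau$, the following holds for all data $D$ that occur in the run, all CMDPs $\M_k$, all $i\in[0:I]$ and all $\theta\in\Theta\cup\{0\}$:
\[
\theta\ip{\rho_D}{d_i}-\tfrac12\beta(\rho_D)\le\theta(1+\theta)l_{k,i}+M\tau .
\]
\end{lemma}
\begin{proof}
The case $\theta=0$ is trivial. For each $k$ fix an optimal Markov policy $\pi^*$ of $\M_k$. For each $i$ and $\theta\in\Theta$, let $W(s)$ and $W(z)$ be the logarithms of the expected value of $e^{\theta d_i(s_{H+1})}$ when the true system is started at $s$ or at $z$ and follows $\pi^*$. Then $W\ge0$. Put
\[
g_z(y)=\sum_{s'}f(s'|z,y)W(s')-W(z).
\]
Jensen's inequality gives $\sum_yp_{m(z)}(y)e^{g_z(y)}\le1$ and $\sum_a\pi^*(a|s)W(s,a)\le W(s)$.

Let $y_1,y_2,\dots$ be the entries of table $m$. Call a selection from this table \emph{good} if $\sum_{j\in\sigma}g_z(y_j)\le\Gamma/4$ for all $k,i,\theta$ and all $z$ with $m(z)=m$. Call the table \emph{typical} if at most a fraction $\tau$ of its selections are not good. Two applications of Markov's inequality show that a table with i.i.d.\ entries from $p_m$ is atypical with probability at most $\tau^{-1}KX(I+1)\ell\,e^{-\Gamma/4}$.

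Fix $m$, and let $\Pr'$ be the law of the run in which slots of source $m$ are drawn uniformly in line~\ref{ln:slot}. If such a slot has $\rho^-=0$, this run stops after the exchange. Under $\Pr'$, the successive outcomes, slots and coins used for list $m$ can be generated in advance, with the outcomes independent of the slots and coins. Given the slots and coins, the list after any fixed number of changes consists of distinct terms of the outcome sequence, so its entries are i.i.d. There are at most $T$ changes. Hence
\[
{\Pr}'(\text{table $m$ is ever atypical})\le\tau^{-2}e^{-\Gamma/4}.
\]

The likelihood ratio of the actual run with respect to $\Pr'$ is $\Lambda=\prod(1-e_j)$, the product being over the exchanges at $m$. An exchange requires $\rho(z)>\tau$. By Lemma~\ref{lem:stable}(i), in the actual run each factor has conditional mean $\frac1N\sum_j(1-e_j)^2\le e^{4L/N}$. Thus $\Lambda\exp(-\sum4L/N)$ has expectation at most one. On $\mathcal E$, outside an event of probability $\tau$, it follows that $\Lambda\le e^{17L\ell}$. The probability that $\mathcal E$ holds and table $m$ is ever atypical is therefore at most
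\[
\tau+e^{17L\ell}\tau^{-2}e^{-30L\ell}\le2\tau .
\]

Suppose now that all tables are typical. Then all but a fraction $M\tau$ of the selections are good in every table. For such a selection and every $z$,
\[
(1-\gamma_z)\sum_{y,s'}\hat p^\sigma_{m(z)}(y)f(s'|z,y)W(s')-\tfrac12\gamma_z\le W(z).
\]
Indeed, if $m(z)$ has a table, the empirical mean of $g_z$ is at most $\frac2N\cdot\frac\Gamma4=\gamma_z/2$. If it has none, the left side is negative. Let $q^*$ be the occupancy measure of $\pi^*$ in the model of $\sigma$. Multiplying by $q^*(z)$ and summing over $z$ gives a telescoping sum, and
\[
\theta\ip{q^*}{d_i}-\tfrac12\beta(q^*)\le\sum_s\nu(s)W(s)\le(e^\theta-1)V_i^{\pi^*}\le\theta(1+\theta)l_{k,i}.
\]
So $(q^*,l_{k,0})$ is feasible for \eqref{eq:lp}, and the optimal $v$ is at most $l_{k,0}$. Hence $\theta\ip{q_\sigma}{d_i}-\frac12\beta(q_\sigma)\le\theta(1+\theta)l_{k,i}$ for all $i\in[0:I]$. For any other selection the left side is at most one. Averaging over $\sigma$ finishes the proof.
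\end{proof}

\subsubsection{Difference between true and planned cost}

The next lemma is the core of the argument. It uses nothing about the planner except that $q_\sigma$ satisfies \eqref{eq:flow} and ignores the entries that are not selected.

\begin{lemma}\label{lem:transfer}
Let $\Psi_k=\prod_{t\le kH}\psi_t\prod_{u\le k}\frac{1+\theta_uG_u}{Z_u(D_u)}$. Then $\E\Psi_K\le(T+1)^M$.
\end{lemma}
\begin{proof}
Let $w(D)$ be the product of $p_m(y)$ over all entries $y$ of all lists $m$. For each vector of list lengths, these numbers sum to one. There are at most $(T+1)^M$ such vectors, so it suffices to prove
\begin{equation}\label{eq:outer}
\E\big[\Psi_k\,\mathbb I\{D_k=D\}\big]\le w(D)\qquad\text{for all }D.
\end{equation}
This is clear for $k=0$. Assume it for $k-1$. The \emph{mass} of an event in episode $k$ is the expectation of its indicator, times $\Psi_{k-1}$, times the weights of the steps made so far in that episode. We claim that for $h\in[1:H+1]$ and $s\in\St_h$,
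\begin{equation}\label{eq:inner}
\operatorname{mass}\{\text{the run reaches $s$ with data $D$ and has not stopped}\}\le w(D)\rho_D(s).
\end{equation}
For $h=1$ this follows from \eqref{eq:outer} for $k-1$, since $\rho_D=\nu$ on $\St_1$. Assume \eqref{eq:inner} for $h$.

\emph{One exchange.} Fix $z=(s,a)$ with $s\in\St_h$, a slot $j$ and data $D'$. Let $m=m(z)$, let $N$ be the size of its table in $D'$, and let $y_j$ be the entry of $D'$ in slot $j$. Consider the event that step $h$ is an exchange at $(z,j)$ that produces $D'$ and does not change the table size. The new outcome must be $y_j$. The data $D$ before the step are of one of two kinds.
\begin{itemize}
\item On tails, $D$ is $D'$ with some outcome $y^-$ in slot $j$. Then $w(D)p_m(y_j)=w(D')p_m(y^-)$.
\item On heads, $y^-$ is the last entry of list $m$ in $D'$. There is at most one possible $D$, and $w(D)p_m(y_j)=w(D')$.
\end{itemize}
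The tables of all these $D$ agree with those of $D'$ outside slot $j$. They therefore have the same $\rho^-=\rho^-(z,j)$, the same function $r$ and the same $\bar r$. From $(s,D)$, the algorithm draws $(a,j)$ with probability at most $\rho^-/(N\rho_D(s))$. By \eqref{eq:inner} and \eqref{eq:weight}, the mass of the event is at most
\[
w(D')\,\frac{\rho^-}{N}(1-\gamma_z)\frac{\bar r}{r(y_j)}\Big[\frac12+\frac12\sum_{y^-}p_m(y^-)\big(3-2r(y^-)\big)\Big].
\]
The bracket equals $2-\bar r$, and $\bar r(2-\bar r)\le1$. By the definition of $r$, the mass is at most
\begin{equation}\label{eq:step}
w(D')\,\frac{1-\gamma_z}{N}\max\big\{\rho^+_{D'}(z,j),\tfrac45\rho^-_{D'}(z,j)\big\}.
\end{equation}

\emph{Runs that continue.} Line~\ref{ln:acc} turns the maximum in \eqref{eq:step} into $\rho^+_{D'}(z,j)$. The mass that reaches $s'\in\St_{h+1}$ with data $D'$ without stopping is thus at most
\[
w(D')\sum_z\frac{1-\gamma_z}{N_{m(z)}}\sum_j\rho^+_{D'}(z,j)f(s'|z,y_j)=w(D')\rho_{D'}(s').
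\]
The sum is over pairs whose source has a table, and the equality is \eqref{eq:flow} averaged over $\sigma$. This proves \eqref{eq:inner}.

\emph{Runs that stop.} Fix the data $D'$ left by the stop. We bound the mass of each kind of stop in units of $w(D')$.
\begin{itemize}
\item A stop in line~\ref{ln:act} at state $s$ has mass at most $\sum_a\min\{\rho_{D'}(s,a),\tau\}$. This is at most $\tau$ for each pair.
\item Suppose that a step at $z$ creates or enlarges a table. If it creates one, $D'$ determines the earlier data and the mass is at most $\tau$. If it enlarges a table of size $N$, the coin was heads, so $D'$ and $j$ determine the earlier data. Each $j$ contributes at most $\tau\frac{\rho^-}{N}\frac{\bar r}{2r(y_j)}\le\tau/N$, because $\rho^-/r\le1$ and $\bar r\le5/4$. The total is again at most $\tau$.
\item Any other stop at $z$ in line~\ref{ln:new} has uniquely determined earlier data, with the same tables as $D'$. Its mass is at most $\frac14\rho_{D'}(z)=\frac14\gamma_z\rho_{D'}(z)$.
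\item By \eqref{eq:step} and Lemma~\ref{lem:stable}(ii), a stop at $z$ in line~\ref{ln:acc} has mass at most $\frac14\gamma_z\rho_{D'}(z)+\tau$.
\end{itemize}
For given $z$ and $D'$, only one of the last two kinds is possible. The total stopped mass with data $D'$ is therefore at most $w(D')(\frac14\beta+3X\tau)$, where $\beta=\beta(\rho_{D'})$.

\emph{End of the episode.} Multiply by $1+\theta_kG_k$. For stopped runs this factor is at most two. For the others use \eqref{eq:inner} with $h=H+1$. The resulting mass with final data $D'$ is at most
\[
w(D')\Big(1-\beta+\theta_k\ip{\rho_{D'}}{d_{i_k}}+\tfrac12\beta+6X\tau\Big)=w(D')Z_k(D').
\]
Dividing by $Z_k(D')$ gives \eqref{eq:outer}.
\end{proof}

\begin{lemma}\label{lem:weights}
On $\mathcal E$, outside an event of probability $\tau$, we have $\prod_t\psi_t\ge e^{-18M\Gamma\ell}$.
\end{lemma}
\begin{proof}
Condition on the history up to the choice of a pair $z$ at which an exchange is made, so that $\rho(z)>\tau$. Slot $j$ is drawn with probability $(1-e_j)/N$, and its entry satisfies $r(y^-)=\min\{\frac54,\frac{1-e_j}{1+e_j}\}$. We claim that
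\begin{equation}\label{eq:scalar}
\frac{1-e_j}{3-2r(y^-)}\le1-5e_j+57e_j^2 .
\end{equation}
If $e_j\ge-1/9$, the left side is
\[
\frac{1-e_j^2}{1+5e_j}\le1-5e_j+\frac{25e_j^2}{1+5e_j}\le1-5e_j+\frac{225}{4}e_j^2 .
\]
If $e_j<-1/9$, the left side is $2+2|e_j|$, and \eqref{eq:scalar} follows from $3|e_j|+57e_j^2\ge\frac13+\frac{57}{81}>1$.

Given the slot and the coin, $r(y)/\bar r$ has mean one. By \eqref{eq:scalar}, Lemma~\ref{lem:stable}(i) and $\gamma_z\le1/2$, the conditional mean of $1/\psi_t'$ is at most
\[
\frac1{1-\gamma_z}\Big(\frac12+\frac12\Big(1+\frac{228L}{N}\Big)\Big)\le e^{3\gamma_z}.
\]
Hence the product of $e^{-3\gamma_z}/\psi'_t$ over all exchanges has expectation at most one. On $\mathcal E$, the sum of $\gamma_z$ over all exchanges is at most $4M\Gamma\ell$. By Markov's inequality, $\prod_t\psi'_t\ge\tau e^{-12M\Gamma\ell}$ on $\mathcal E$, outside an event of probability $\tau$.

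Tables are created or enlarged at most $M\ell$ times, and line~\ref{ln:new} appends at most $MN_0<4M\Gamma$ outcomes. Thus $\prod_t\psi''_t\ge\tau^{M\ell}4^{-4M\Gamma}$. Multiplying the two bounds proves the lemma.
\end{proof}

\subsubsection{Sources with small support}

When $C$ is small, the sources can be estimated in full, and a standard argument suffices.

\begin{lemma}\label{lem:small}
If every source has at most $C$ possible outcomes, some algorithm satisfies Theorem~\ref{thm:main}(a) with $B$ replaced by $B'=\mathcal O\big(M(C+\log(M/\delta))\ell^2\big)$.
\end{lemma}
\begin{proof}
Let $\Gamma'=2C\ln(T+1)+2\ln(2MT/\delta)$. Before each episode, let $\hat p_m$ be the empirical law of all $n_m$ past outcomes of source $m$. Solve \eqref{eq:lp} with these laws and $\gamma_z=\min\{1,\Gamma'/n_{m(z)}\}$, and play the Markov policy of the solution.

The method of types~\cite[Thm.~11.2.1]{cover} states that an empirical law of $n$ samples has $\mathrm{KL}(\hat p\|p)>x$ with probability at most $(n+1)^Ce^{-nx}$. So with probability at least $1-\delta/2$, we always have $(1-\gamma_z)\mathrm{KL}(\hat p_{m(z)}\|p_{m(z)})\le\gamma_z/2$. Give the true system the same exit probabilities, for the analysis only. For a Markov policy with empirical occupancy measure $q$, the chain rule bounds the divergence of the empirical path law from the true one by $\beta(q)/2$. The Donsker--Varadhan inequality then gives, for every function $\Phi$ of the path,
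\[
\hat\E\Phi-\tfrac12\beta(q)\le\ln\E e^{\Phi}.
\]
Regard $d_i$ as zero after an exit. Taking the policy $\pi^*$ and $\Phi=\theta d_i$ shows that the LP is feasible with $v=l_{k,0}$.

Now take $\pi_k$, and let $\zeta_k$ be its true exit probability. The exit indicator gives $\beta(q)\le4\zeta_k$. The choice $\Phi=-\theta d_i$, together with $e^{-\theta x}\le1-\frac\theta{1+\theta}x$ on $[0,1]$, gives
\[
\frac{\theta}{1+\theta}V_{k,i}\le\theta\ip{q}{d_i}+\tfrac12\beta(q)+\zeta_k\le\theta(1+\theta)l_{k,i}+5\zeta_k .
\]

The number $\zeta_k$ is at most the conditional mean of $Y_k=\min\{1,\sum_h\gamma_{z_h}\}$. If source $m$ is used $u_m$ times in the episode, then $Y_k\le3\Gamma'\sum_m\ln(1+\frac{u_m}{n_m+1})$. This telescopes to $\sum_kY_k\le3M\Gamma'\ln(T+1)$. Since $e^{-Y}\le1-Y/2$ on $[0,1]$, Markov's inequality gives $\sum_k\zeta_k\le2\sum_kY_k+2\ln(2/\delta)$ with probability at least $1-\delta/2$. Thus \eqref{eq:master} holds with $B'$ for all constant sequences, and we conclude as in part (a).
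\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

\emph{Part (a).} Let $B^*=\min\{B,B'\}$, and take the least $K$ with $K\ge144\alpha B^*/\epsilon^2$. Since $B^*$ is polylogarithmic in $K$, this $K$ has the stated order. Run the corresponding algorithm for $K$ episodes. In every later episode, draw one of $\pi_1,\dots,\pi_K$ uniformly and run it. For {\tt Bag-LP}, this means running one episode from a stored copy of the data. With probability at least $1-\delta$, the $i$th cost of this mixture is at most $l_i+7\sqrt{\alpha B^*/K}+5B^*/K\le l_i+\epsilon$ for every $i\in[0:I]$.

\emph{Part (b).} We use Assouad's method. Put $\lambda=2\alpha+8\epsilon\le1$ and $\eta=8\epsilon/\lambda\le4/5$. For $\omega\in\{\pm1\}^{M\times b}$, source $m$ outputs $(u,x)\in[1:b]\times\{\pm1\}$ with probability $\lambda(1+\eta x\omega_{m,u})/(2b)$, and a null outcome otherwise. The initial state is a uniform $m\in[1:M]$. The agent chooses $a\in\{\pm1\}^b$, and source $m$ is drawn. Let $d_0=0$ and $l_1=\alpha$. Let $d_1$ be one if the outcome is a pair $(u,x)$ with $x\ne a_u$, and zero otherwise. Then
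\[
V_1^\pi=\alpha+8\epsilon\operatorname{err}(\pi),
\]
where $\operatorname{err}(\pi)$ is the probability that $a_u\neq\omega_{m,u}$ for uniform $m$ and $u$. The problem is feasible, and $\epsilon$-optimality means $\operatorname{err}(\pi)\le1/8$.

Suppose that for every $\omega$, with probability at least $15/16$, an algorithm has at most $n$ episodes that are $\epsilon$-suboptimal. Then $n\ge1$, since the first policy has error $1/2$ on average over $\omega$. Over $K=16n$ episodes, the expected average error is at most $\frac18+\frac1{16}+\frac1{16}=\frac14$.

If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the laws of these $K$ episodes is
\[
\Delta=\frac KM\cdot\frac\lambda b\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3K\lambda\eta^2}{Mb}.
\]
By Pinsker's inequality, the expected error of each $\pi_k$, averaged over $\omega$, is at least $\frac12(1-\sqrt{\Delta/2})$. Hence $\Delta\ge1/2$, and $16n\ge Mb/(6\lambda\eta^2)\ge Mb\alpha/(192\epsilon^2)$. \qed

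\subsection{Proof of Corollary~\ref{cor:models}}

In each case we add the record of Section~II, apply Theorem~\ref{thm:main}(a), and multiply by $H$.

For (i), identify inputs that induce the same map $(h,s,a)\mapsto F_h(s,a,y)$. This leaves a single source with finitely many outcomes, and $\log X=\mathcal O(\log(SAH))$.

For (ii), take a $1/T$-net of the ball with at most $(3T)^n$ points. Maintain a shadow state by applying $F_h$ to the previous shadow state, with the actual action and input, and rounding to the net. For $h\le H$, the shadow state is within $h/T\le1/K$ of the true state. Both are functions of the past actions and inputs, so the two systems have the same policies. Their costs, divided by $H$, differ by at most $1/K$. Apply (i) to the shadow system with its normalized thresholds raised by $1/K$. This adds at most $2H$ to the bounds.

For (iii), use one source for each variable and each value of its scope, so that $M=\sum_jW_j$. Split each step into $n$ substeps that reveal the new variables one at a time. The state stores $(s,a)$, the variables revealed so far and the record. The horizon becomes $nH$, and $\log X=\mathcal O(\log(nSAH))$.

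For the last assertion, the same reduction with one bit for the unsafe set has $M\le nC^\kappa$ and $\log X=\mathcal O(n\log C+\log H)$. Theorem~\ref{thm:pac}(a) gives the upper bound.

For the lower bound, let $n'=\lfloor n/4\rfloor$ and $b=\min\{n',\lfloor(C-1)/2\rfloor\}$. Use $\kappa-1$ address variables, $n'$ switches, $n'$ outputs, and $b$ variables that copy the first $b$ action bits. Initially the outputs are null, and the address and the position and value of a single nonzero switch are uniform. After the first step all switches are zero. The scope of output $j$ is the address together with switch $j$. If this switch is zero, the output is null. Otherwise it is drawn from a source of Theorem~\ref{thm:pac}(b), indexed by $j$ and the scope value. A state is unsafe if some output $(u,x)$ has $x$ different from the $u$th copied bit. This is the family of Theorem~\ref{thm:pac}(b) with $n'(C-1)C^{\kappa-1}$ sources. \qed

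\subsection{Proof of Proposition~\ref{prop:plugin}}

Let the source be uniform on $100nH$ outcomes, and put $c=H/(8n)\le1/8$. The agent holds at most one outcome, and initially none. Under the action \emph{keep}, it wins if the new outcome equals the one it holds. Under \emph{replace}, it loses with probability $c$ and otherwise holds the new outcome. Winning and losing are absorbing, with terminal costs $0$ and $1$. An undecided episode costs $1/2$, so $l_0\le1/2$.

Call the winning probability minus the losing probability the \emph{gain}. In the empirical model, let $R_u$ be the optimal gain with $u$ steps left when the held outcome is drawn from the sample. It is strictly increasing in $u$. Indeed, as the sample is not constant, every policy leaves the game undecided with positive probability, and one more \emph{keep} may then win. Always keeping shows that $R_u\ge1-(1-1/n)^u\ge u/(2n)$ for $u\le n$.

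If the agent holds nothing, or an outcome outside the sample, its optimal empirical gain $U_u$ satisfies $U_0=0$ and
\[
U_{u+1}=\max\{U_u,\ (1-c)R_u-c\}.
\]
Since $R_u$ is strictly increasing, \emph{replace} is the unique optimal action whenever $(1-c)R_u>c$. This holds for $u\ge H/2$, where $R_u\ge2c$.

In the true system, with probability at least $0.99$, no outcome of the sample is drawn in the episode. The policy then replaces throughout the first $H/2$ steps, and loses with probability at least $1-e^{-cH/2}\ge1-e^{-1}$. It wins with probability at most $0.01$. Its cost is therefore at least $\frac12+\frac12\big(0.99(1-e^{-1})-0.01\big)>\frac34$. \qed

\section{Conclusions}

We studied CMDPs in which a known system is driven by $M$ unknown distributions. The {\tt Bag-LP} algorithm learns them at the rate of an $M$-armed bandit, up to logarithmic factors, whatever the horizon and the supports of the disturbances. The factor $\min\{\log X,C\}$ in the resulting PAC bound cannot be removed.

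The result has limits. Constraints may be violated during learning. The running time is a large polynomial in the number of states, so for factored and continuous systems the gain is statistical and not computational. The sequence of problems must not depend on the agent's past. Allowing adaptively chosen initial states would be a step towards systems without resets. We also do not know whether the same rate is attainable with Markov policies that stay fixed during an episode.

\end{document}
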